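# The Optimal Rate of Virtual Consistency for Periodic Sequences in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

The cross-validation (CV) estimator of an integer period $p$ is "virtually" consistent: its limiting error probability tends to 0 as $p$ grows. This article determines how fast that convergence can be when the errors are independent and Gaussian with a common variance. Suppose that the fitted sequence has the reported period, and that its limiting maximum risk is at most $\lambda p+O(\sqrt p)$ error variances, for a fixed $\lambda\ge1$. We find the logarithm of the best error probability up to $O(\sqrt p)$. For $\lambda=1$ the best rate is $(2/e)^{p/2}\exp\{-\sqrt{(3/8)p\log p}+O(\sqrt p)\}$. CV attains the first factor and misses the second, while larger fixed penalties miss even the best leading exponent for their risk. The same rate describes the cost in risk of not knowing the period. One estimator comes this close to the known-period minimax risk for all large $p\le n/2$ at once if the variance is known, and for all large $p\le n^{1/3}$ if it is not.

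KEY WORDS: Cross-validation; Error exponent; Minimax risk; Model selection; Multiple shrinkage; Period.

## 1. INTRODUCTION

A periodic fit to a time series is expected to name the right period and to be close to the true means. This article concerns the extent to which both can be achieved. The model is

$$Y_t=\mu_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$

where $\varepsilon_1,\dots,\varepsilon_n$ are independent $N(0,\sigma^2)$ variables and $\mu$ is an arbitrary sequence with an unknown integer period $p$.

Sun, Hart, and Genton (2012), henceforth SHG, estimated the smallest period by leave-out-one-cycle cross-validation (CV). They proved that $\lim_nP(\hat p=p)$ tends to 1 as $p\to\infty$, and called this *virtual consistency*. They also observed that the criterion of Akaike (1973) overestimates the period less often when its penalty constant is raised above 2.

The error probability alone cannot say how much room for improvement there is, since a diverging penalty sends it to 0; see Vogt and Linton (2014). Such a penalty has a cost in maximum risk. With $p$ known, the minimax value of $\sigma^{-2}E\sum_t(\hat\mu_t-\mu_t)^2$ is $p$. We therefore fix $\lambda\ge1$ and ask for the smallest limiting error probability of a fit whose limiting maximum risk is at most $\lambda p+O(\sqrt p)$. The answer, as $p\to\infty$, is $\exp\{-\Psi_\lambda(p)+O(\sqrt p)\}$, where

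$$\Psi_\lambda(p)=I(2\lambda)\,p+\frac{2\lambda-1}{4\lambda}\sqrt{(8\lambda-2)\,p\log p},\qquad I(y)=\frac{y-1-\log y}{2}.\tag{2}$$

The lower bound covers every method whose fitted sequence has the period that it reports. The upper bound comes from an explicit construction. We also show that CV has limiting maximum risk at most $p+o(\sqrt{p\log p})$. Within that risk, its error probability can be reduced by the factor $\exp\{-(1+o(1))\sqrt{(3/8)p\log p}\}$ and no more.

The closest earlier work concerns the conflict between consistency and minimax risk. Yang (2005) proved that a consistent model selector cannot be minimax-rate optimal. Van der Pas and Grünwald (2018) obtained strong consistency at a cost of a factor $\log\log n$ for two nested exponential families. Yanagihara, Wakaki, and Fujikoshi (2015) showed that Akaike's criterion can be consistent in multivariate regression of growing dimension. Estimating well on a submodel subject to a bound on the maximum risk goes back to Hodges and Lehmann (1952) and Bickel (1983, 1984); see also Brown and Low (1996). Our lower bound combines their restricted Bayes viewpoint with the Neyman–Pearson argument of Yang. Most of our work lies in showing that a bound derived from only two periods, $p$ and $2p$, can be attained simultaneously over the whole nonnested family of periods.

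A second line of work bounds the additive cost of adaptation. For ordered families of smoothers, Kneip (1994) obtained a remainder of the order of the square root of the best risk, and Bellec and Yang (2020) obtained a constant. The periodic models are not ordered. General aggregation bounds have logarithmic remainders (Leung and Barron 2006; Bellec 2018), and in (1) with known variance they give risk $p+O(\log p)$. Those bounds also cover nonperiodic means, which ours do not. For periodic means we reduce the remainder to $\exp\{-\Psi_1(p)+O(\sqrt p)\}$ and prove a matching lower bound.

Section 2 defines the measures of performance and the new procedure. Section 3 states the lower and upper bounds, and Section 4 compares them with CV and with fixed penalties. Section 5 has concluding remarks. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Error Probability and Risk

Let $V_q$ be the space of $x\in\mathbb R^n$ with $x_t=x_{t+q}$ for $1\le t\le n-q$. It has dimension $q$ when $q\le n$. The orthogonal projection $P_q$ onto $V_q$ replaces each observation by the mean of its *stack*, that is, its residue class modulo $q$. Put $\mathrm{RSS}(q)=\|Y-P_qY\|^2$.

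A *procedure* specifies, for each $n$, statistics $\hat p$ and $\hat\mu$ such that $\hat\mu\in V_{\hat p}$. Its risk is $R_n(\mu)=\sigma^{-2}E_\mu\|\hat\mu-\mu\|^2$. Let $\mathcal M_p$ be the set of infinite sequences with smallest period $p$. For fixed $\sigma$, define

$$\alpha(p)=\sup_{\mu\in\mathcal M_p}\limsup_{n\to\infty}P_\mu(\hat p\ne p),\qquad \rho_n(p)=\sup_{\mu\in V_p}R_n(\mu),\qquad \rho(p)=\limsup_{n\to\infty}\rho_n(p).$$

Virtual consistency means that $\alpha(p)\to0$. Any estimator of $\mu$ becomes a procedure on setting $\hat p=n$, so statements that involve only risk apply to all estimators.

### 2.2 Estimating the Period

Fix $\lambda\ge1$. The candidate periods are the integers $1\le q\le n/2$. Set $v_q=\sigma^2$ if the variance is known, and $v_q=\mathrm{RSS}(q)/(n-q)$ otherwise. Let $v=\min_qv_q$, and let $\tilde p$ be the smallest minimizer of

$$\mathrm{RSS}(q)+\kappa vq,\qquad \kappa=\lambda+3/4.$$

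Define

$$t(d)=2\lambda d+\sqrt{(8\lambda-2)\,d\log d}-\sqrt d .$$

The estimate $\hat p$ is given by the first of these rules that applies:

1. If $\tilde p=3d$ for an integer $d$ and $\mathrm{RSS}(d)-\mathrm{RSS}(3d)\le v(3\lambda+1/2)d$, then $\hat p=d$.
2. If $\tilde p=2d$ for an integer $d$ and $\mathrm{RSS}(d)-\mathrm{RSS}(2d)\le v\,t(d)$, then $\hat p=d$.
3. Otherwise $\hat p=\tilde p$.

Testing a preliminary period against its multiples and submultiples is familiar in astronomy; see, for example, Lohia et al. (2026). What matters here is the choice of thresholds, which may be motivated as follows.

Reporting a divisor $d$ of the true period $q$ is affordable when the squared bias is at most $\lambda q-d$, in units of $\sigma^2$. This suggests the threshold $(\lambda+1)q-2d$ for $\mathrm{RSS}(d)-\mathrm{RSS}(q)$. Per omitted parameter, that is about $\lambda+1$ when $d$ is much smaller than $q$, and $2\lambda$ when $q=2d$. The two values agree only at $\lambda=1$, where both equal Akaike's constant. The second term of $t(d)$ reflects a further saving. Near the threshold, keeping the longer period lowers the loss by a multiple of $d$, and it is enough to do so with probability a little above $d^{-1/2}$.

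### 2.3 Estimating Sequence Values

When several periods fit almost equally well, choosing among them adds to the risk. We recover this loss by shrinkage. For $d\ge100$, let

$$\mathcal J_d=\{q\le\min(n/2,\,200d):\ q\text{ is not a multiple of }d\}.$$

For $q\in\mathcal J_d$, the restriction of $P_dP_q$ to $V_d$ is symmetric, with eigenvalues in $[0,1]$. Fix orthonormal eigenvectors for its $\lceil d/5\rceil$ smallest eigenvalues, and let $\Pi_{dq}$ project onto their span. With $a=d/10$ and $S_q=\|\Pi_{dq}Y\|^2$, put

$$w_q=\frac{S_q^{-a/2}}{\sum_{r\in\mathcal J_d}S_r^{-a/2}},\qquad g_d=a\sum_{q\in\mathcal J_d}w_q\frac{\Pi_{dq}Y}{S_q},\qquad \delta_d=P_dY-v_dg_d.$$

For $d<100$, put $g_d=0$ and $\delta_d=P_dY$. Our fitted sequence is $\hat\mu=\delta_{\hat p}$, which lies in $V_{\hat p}$.

The estimator $\delta_d$ is a multiple shrinkage estimator in the sense of George (1986), based on the superharmonic method of Stein (1981). Shrinking after a preliminary test is an idea of Sclove, Morris, and Radhakrishnan (1972).

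## 3. THE OPTIMAL RATE

We first state the lower bound. It allows the procedure to depend on $\sigma$.

**Theorem 1.** *Assume model (1) and fix $\lambda\ge1$. There are constants $C$ and $p_0$, depending only on $\lambda$, such that the following hold for every procedure, every $p\ge p_0$, and every $\Delta\in[0,p]$.*

*(i) If $\rho(2p)\le2\lambda p+\Delta$, then*
$$\alpha(p)\ge\exp\{-\Psi_\lambda(p)-C(\sqrt p+\Delta)\}.$$

*(ii) If $n\ge2p$ and $\rho_n(2p)\le2\lambda p+\Delta$, then*
$$\rho_n(p)\ge p+\exp\{-\Psi_\lambda(p)-C(\sqrt p+\Delta)\}.$$

Some condition at a second period is necessary, since the procedure $(p,P_pY)$ has no error and no excess risk at $p$. The next theorem shows that, to the accuracy of Theorem 1, period $2p$ is the only obstruction.

**Theorem 2.** *Assume model (1), fix $\lambda\ge1$, and use the procedure of Sections 2.2 and 2.3. There are constants $C$, $K$, and $p_0$, depending only on $\lambda$, with the following property. Let $p\ge p_0$. Suppose that $n\ge2p$ if $\sigma$ is known, and that $n\ge p^3$ if it is not. Then*

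$$\rho_n(p)\le\max\big[\lambda p,\ p+\exp\{-\Psi_\lambda(p)+C\sqrt p\}\big].\tag{3}$$

*Furthermore, if $\mu\in V_p$ satisfies*

$$\|\mu-P_q\mu\|^2\ge K\sigma^2p\quad\text{for all }q\in\mathcal J_p,\tag{4}$$

*then $P_\mu(\hat p\ne p)\le\exp\{-\Psi_\lambda(p)+C\sqrt p\}$. In particular, whether or not $\sigma$ is known,*

$$\alpha(p)\le\exp\{-\Psi_\lambda(p)+C\sqrt p\}.$$

Taking $\Delta=O(\sqrt p)$ in Theorem 1 gives the optimal rate announced in Section 1.

The risk bound (3) does not require (4). For $\lambda=1$ and known $\sigma$, it says that

$$\sigma^{-2}E_\mu\|\hat\mu-\mu\|^2\le p+(2/e)^{p/2}\exp\Big\{-\sqrt{\tfrac38\,p\log p}+C\sqrt p\Big\}$$

for every $p_0\le p\le n/2$ and every $\mu\in V_p$. This includes records of only two cycles, and sequences that are almost indistinguishable from ones of another period. By Theorem 1(ii), no estimator whose excess risk at period $2p$ is $O(\sqrt p)$ has a smaller remainder at $p$, apart from the coefficient of $\sqrt p$ in the exponent.

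## 4. CV AND FIXED PENALTIES

The criterion of SHG is $\mathrm{CV}(q)=n^{-1}\sum_t(Y_t-\bar Y_{q,-t})^2$, where $\bar Y_{q,-t}$ is the mean of the other observations in the stack of $t$. Their criterion with fixed penalty $c$ is, up to an additive constant, $n\log\mathrm{RSS}(q)+cq$.

**Theorem 3.** *Assume model (1). Let $\hat p$ minimize one of these criteria over $1\le q\le M_n$, where $M_n\to\infty$ and $M_n=o(\sqrt n)$, and let $\hat\mu=P_{\hat p}Y$. The following hold as $p\to\infty$.*

*(i) For CV,*
$$\alpha(p)\sim\frac{(2/e)^{p/2}}{\sqrt{\pi p}}\qquad\text{and}\qquad\rho(p)\le p+o\big(\sqrt{p\log p}\big).$$

*(ii) For a fixed penalty $c>2$,*
$$\log\alpha(p)=-I(c)p+O(\log p)\qquad\text{and}\qquad\rho(p)\ge\{c-1-o(1)\}p.$$

At $p=16$ the formula in (i) gives 0.012, close to the value 0.010 implied by the simulations in Table 1 of SHG.

Consider all procedures with $\rho(p)\le p+o(\sqrt{p\log p})$, a class that contains CV. By Theorem 1, each has

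$$\alpha(p)\ge(2/e)^{p/2}\exp\Big\{-(1+o(1))\sqrt{\tfrac38\,p\log p}\Big\},$$

and by Theorem 2 this bound is attained. Thus CV has the best leading exponent, and the second factor measures the improvement that remains possible.

Raising the penalty constant is inefficient. If $\rho(p)\le\{\lambda+o(1)\}p$ is required, part (ii) forces $c\le\lambda+1$. The exponent is then at most $I(\lambda+1)$, which is smaller than $I(2\lambda)$ for every $\lambda>1$. Table 1 gives some values.

*Table 1. Limit of $-p^{-1}\log\alpha(p)$ when the maximum risk may be inflated by the factor $\lambda$*

| $\lambda$ | Fixed penalty $c\ge2$, at most | Optimal |
|---|---|---|
| 1 | 0.153 | 0.153 |
| 1.5 | 0.292 | 0.451 |
| 2 | 0.451 | 0.807 |
| 3 | 0.807 | 1.604 |

## 5. CONCLUDING REMARKS

For Gaussian errors, we have found the first two terms in the logarithm of the best error probability at each level of maximum risk. The result gives CV an optimality property. It also shows that the risk added by an unknown period can be made exponentially small in that period.

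The procedure was designed to prove attainability. The value of $p_0$ supplied by the proof is very large, and we make no claim about its merits at periods met in applications. The condition $n\ge p^3$ for unknown variance has not been optimized. The constants in (2) come from chi-squared tails, and we have not treated other error laws or serial correlation.

## APPENDIX: PROOFS OF THEOREMS 1–3

By rescaling we take $\sigma=1$. Write $b_q=\|\mu-P_q\mu\|^2$, and let $\chi^2_k(b)$ denote a chi-squared variable with $k$ degrees of freedom and mean $k+b$. The positive constants $C$ and $c_0$ may change from line to line. They depend only on $\lambda$, or on $c$ in the proof of Theorem 3. In the proofs of the theorems, $p$ is taken to be sufficiently large.

We use three standard facts. First, for $y\ge1$ and $k\ge2$,

$$\frac{c_0}{y\sqrt k}\,e^{-kI(y)}\le P(\chi_k^2\ge ky)\le e^{-kI(y)}.\tag{A.1}$$

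The upper bound is Chernoff's. For the lower bound, replace the power of the variable in the density by its value at $ky$ and use Stirling's formula.

Second, for $X\sim\chi^2_k(b)$ and $x>0$, Lemma 8.1 of Birgé (2001) states that

$$\begin{aligned}P\{X\ge k+b+2\sqrt{(k+2b)x}+2x\}&\le e^{-x},\\ P\{X\le k+b-2\sqrt{(k+2b)x}\}&\le e^{-x}.\end{aligned}\tag{A.2}$$

Third, expand $I$ about $2\lambda$ and note that $0\le I'\le1/2$ on $[1,\infty)$. If $py=2\lambda p+\sqrt{(8\lambda-2)p\log p}+w$ and $y\ge1$, this gives

$$pI(y)=\Psi_\lambda(p)+O(\log p+|w|).\tag{A.3}$$

Our first lemma shows that a sequence close to two competing periodic models is small in many known directions.

**Lemma 1.** *If $100\le d\le n/2$ and $q\in\mathcal J_d$, then $\|\Pi_{dq}\mu\|\le\sqrt6\,(\sqrt{b_d}+\sqrt{b_q})$ for every $\mu\in\mathbb R^n$.*

*Proof.* Let $A$ be a stack modulo $d$ and $A'$ a stack modulo $q$. We have $|A'|\ge2$. Since $d\nmid q$, no two consecutive members of $A'$ lie in $A$. Hence $|A\cap A'|\le\lceil|A'|/2\rceil\le2|A'|/3$, and

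$$\|P_q1_A\|^2=\sum_{A'}\frac{|A\cap A'|^2}{|A'|}\le\frac23|A|.$$

The vectors $1_A/\sqrt{|A|}$ form an orthonormal basis of $V_d$, so $P_dP_q$ has trace at most $2d/3$ on $V_d$. At most $4d/5$ of its eigenvalues can exceed $5/6$. Those that define $\Pi_{dq}$ are therefore at most $5/6$, and for $x\in V_d$,

$$\|x-P_qx\|^2=\langle x,x-P_dP_qx\rangle\ge\|\Pi_{dq}x\|^2/6.$$

Take $x=P_d\mu$. Then $\Pi_{dq}x=\Pi_{dq}\mu$ and $\|x-P_qx\|\le\sqrt{b_d}+\sqrt{b_q}$. ■

**Lemma 2.** *Let $d\le n/2$ and $\mu\in\mathbb R^n$.*

*(a) If $\mu\in V_d$, then $E\|\delta_d-\mu\|^2\le d$.*

*(b) The variable $Z_d=\|P_d\varepsilon\|^2+\|g_d\|^2$ satisfies $(EZ_d^\nu)^{1/\nu}\le Cd^2$ for integers $1\le\nu\le\max(4,d/20)$.*

*(c) Fix $\Lambda>0$, and let $d$ exceed a constant depending only on $\Lambda$. There is an event $F_d$, with $P(F_d^c)\le Cd\exp(-d^{1/4}/2)$, on which $1/2\le v_d\le3/2$ implies*
$$\|\delta_d-\mu\|^2-\|P_dY-\mu\|^2\le2d^{1/4}.$$
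*If also $\|\Pi_{dq}\mu\|^2\le\Lambda d$ for some $q\in\mathcal J_d$, the right side may be replaced by $-d/\{2000(\Lambda+1)\}$.*

*Proof.* Parts (a) and (b) are immediate for $d<100$. Let $d\ge100$ and $m=\lceil d/5\rceil$, so that $m\ge20$ and $a\le m/2$.

(a) We have $g_d=-\nabla\log h$ for $h=\sum_qS_q^{-a/2}$. The Laplacian of $S_q^{-a/2}$ is $-a(m-2-a)S_q^{-a/2-1}\le0$. Hence

$$\operatorname{div}g_d=\|g_d\|^2-h^{-1}\nabla^2h\ge\|g_d\|^2.$$

The function $g_d$ is smooth outside finitely many subspaces of codimension $m$. Its derivatives and $\|g_d\|^2$ are bounded by a multiple of $\sum_qS_q^{-1}$, which is integrable. Gaussian integration by parts (Stein 1981) therefore gives $E\langle\varepsilon,g_d\rangle=E\operatorname{div}g_d$. Also, $v_d$ is independent of $P_dY$, with $Ev_d=1$ and $Ev_d^2\le2$. Thus

$$E\|\delta_d-\mu\|^2=d-2E\operatorname{div}g_d+Ev_d^2\,E\|g_d\|^2\le d.$$

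(b) We have $\|g_d\|^2\le a^2\sum_qS_q^{-1}$, a sum of at most $200d$ terms. Each $S_q$ is stochastically at least $\chi_m^2$, and $\nu\le m/4$. So $ES_q^{-\nu}\le(m-2\nu)^{-\nu}\le(2/m)^\nu$. Since $E(\chi_d^2)^\nu\le(d+2\nu)^\nu$, Minkowski's inequality gives the claim.

(c) Put $\theta_q=\Pi_{dq}\mu$ and $z=d^{1/8}$. Let $F_d$ be the event that, for all $q\in\mathcal J_d$,

$$\big|\|\Pi_{dq}\varepsilon\|^2-m\big|\le m/10\quad\text{and}\quad|\langle\theta_q,\varepsilon\rangle|\le z\|\theta_q\|.$$

The probability bound follows from (A.2) and the normal tail bound. On $F_d$, the ratio $S_q/(\|\theta_q\|^2+m)$ lies in $[1/2,2]$. By convexity, the difference of losses is at most $\sum_qw_qD_q$, where

$$D_q=\frac{av_d}{S_q}\{av_d-2\langle\Pi_{dq}Y,\varepsilon\rangle\}\le\frac{av_d}{S_q}(2z\|\theta_q\|-m).$$

Here we used $av_d\le3m/4$. Since $2z\|\theta_q\|-m\le z^2\|\theta_q\|^2/m$, every $D_q$ is at most $2z^2$. This proves the first assertion.

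Under the additional condition, $\min_qS_q\le2(\Lambda+1)d$. The indices with $S_q>2\min_rS_r$ have total weight at most $200d\,2^{-a/2}\le1/2$. Every other index has $S_q\le4(\Lambda+1)d$ and $\|\theta_q\|^2\le8(\Lambda+1)d$. For such an index, $2z\|\theta_q\|\le m/2$, and so $D_q\le-d/\{800(\Lambda+1)\}$. Therefore

$$\sum_qw_qD_q\le-\frac{d}{1600(\Lambda+1)}+2d^{1/4},$$

which gives the second assertion. ■

### Proof of Theorem 1

Suppose that $n\ge2p$ and $\rho_n(2p)\le2\lambda p+\Delta+1$. Let $W$ be the orthogonal complement of $V_p$ in $V_{2p}$. It has dimension $p$.

Let $\xi$ be the sequence of period $p$ whose first $p$ values are independent $N(0,\gamma^2)$. Independently, let $\theta$ be uniform on the sphere in $W$ with

$$\|\theta\|^2=b=(2\lambda-1)p+\Delta+2+\sqrt p.$$

Write $Q_0$ for the law under which $\mu=\xi$, and $Q_1$ for the law under which $\mu=\xi+\theta$.

Under either law, $Y-P_pY$ is independent of $(\xi,P_pY)$. If $k_1,\dots,k_p$ are the stack sizes, the Bayes risk for estimating $\xi\in V_p$ is

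$$p-\eta,\qquad\eta=\sum_{i=1}^p(1+k_i\gamma^2)^{-1}.$$

Assume that $\eta\le1$, and let $\hat\theta$ be the projection of $\hat\mu$ onto $W$. By orthogonality,

$$E_0\|\hat\theta\|^2\le\rho_n(p)-p+\eta,\qquad E_1\|\hat\theta-\theta\|^2\le b-\sqrt p.\tag{A.4}$$

Let $A=\{\|\hat\theta\|^2>p/(16b)\}$. The variable $b-\|\hat\theta-\theta\|^2$ never exceeds $b$. Outside $A$ it is at most $2\sqrt b\,\|\hat\theta\|\le\sqrt p/2$. Thus (A.4) implies

$$Q_1(A)\ge\frac{\sqrt p}{2b}=e^{-x},\qquad\text{where }x=\tfrac12\log p+O(1).$$

Let $S$ be the squared norm of the projection of $Y$ onto $W$. It is $\chi_p^2$ under $Q_0$ and $\chi_p^2(b)$ under $Q_1$. The likelihood ratio of $Y$ is $e^{-b/2}$ times the average over $\theta$ of $\cosh\langle\theta,Y\rangle$, which is an increasing function of $S$.

Set $s=p+b+2\sqrt{(p+2b)x}+2x$. By (A.2), $Q_1(S>s)\le Q_1(A)$. The Neyman–Pearson lemma then gives $Q_0(A)\ge Q_0(S>s)$. Since

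$$s=2\lambda p+\sqrt{(8\lambda-2)p\log p}+O(\sqrt p+\Delta),$$

(A.1) and (A.3) yield

$$Q_0(A)\ge\exp\{-\Psi_\lambda(p)-C(\sqrt p+\Delta)\}.\tag{A.5}$$

For (i), take $\gamma=1$. The assumptions above then hold for all large $n$. If $\hat p=p$, then $\hat\theta=0$, so $A\subset\{\hat p\ne p\}$. Almost surely $\xi\in\mathcal M_p$, and so Fatou's lemma gives $\limsup_nQ_0(\hat p\ne p)\le\alpha(p)$. Now apply (A.5).

For (ii), fix $n$. By (A.4), $\rho_n(p)\ge p-\eta+pQ_0(A)/(16b)$. Apply (A.5) and let $\gamma\to\infty$. ■

### Proof of Theorem 2

Fix $\mu\in V_p$ and write $\ell=\|\hat\mu-\mu\|^2$. All periods below are at most $n/2$. The proof has five steps. The first two remove negligible events, the third treats means that satisfy (4), and the last two show that $E\ell\le\lambda p$ for all other means.

We use the identity

$$\begin{gathered}\mathrm{RSS}(q)=\|\varepsilon\|^2+b_q-q+e_q,\\ e_q=2\langle\varepsilon,\mu-P_q\mu\rangle-(\|P_q\varepsilon\|^2-q).\end{gathered}\tag{A.6}$$

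If $(\tilde p,\hat p)=(q,d)$, the definition of the procedure gives

$$\begin{aligned}\mathrm{RSS}(q)-\mathrm{RSS}(p)&\le\kappa v(p-q),\\ \mathrm{RSS}(d)-\mathrm{RSS}(q)&\le v\{(\lambda+1)q-2d+C\sqrt{q\log q}\}.\end{aligned}\tag{A.7}$$

*Step 1: The variance estimate.* Let $\mathcal V=\{1-p^{-2/3}\le v\le v_p\le1+p^{-2/3}\}$. We claim that

$$E\{(1+\ell)1_{\mathcal V^c}\}\le\exp(-p^{3/2}/3),\qquad\ell\le b_{\hat p}+CZ_{\hat p}\ \text{ on }\mathcal V.\tag{A.8}$$

This is immediate when $\sigma$ is known. Otherwise, each $\mathrm{RSS}(q)$ is stochastically at least $\chi^2_{n-q}$, with equality for $q=p$. By (A.2) and $n\ge p^3$,

$$P(\mathcal V^c)\le n\exp(-c_0np^{-4/3})\le e^{-\sqrt n}.$$

Comparing $\tilde p$ with the index that attains $v$, and using the second line of (A.7), gives $\mathrm{RSS}(\hat p)\le Cnv$. Hence $v_{\hat p}\le Cv$, which proves the second part of (A.8). Since $v\le2\|\varepsilon\|^2/n$, we always have $\ell\le C(1+\|\varepsilon\|^4)(1+\sum_dZ_d)$. Lemma 2(b) gives $E\ell^2\le n^C$, and the first part follows by the Cauchy–Schwarz inequality.

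*Step 2: Gross errors.* The two random terms of $e_q$ are independent, and $\mathrm{RSS}(p)\le\|\varepsilon\|^2$. Chernoff's bound with parameter $1/4$ shows that, for any real $y$,

$$P\{\mathrm{RSS}(q)-\mathrm{RSS}(p)\le y\}\le2^{q/2}\exp(-b_q/8+y/4).\tag{A.9}$$

Take $y=\kappa(1.01p-0.99q)$, and note that $(\log2)/2\le\kappa/5$ because $\kappa\ge7/4$. By (A.7),

$$P(\tilde p=q,\ \mathcal V)\le\exp(-b_q/8-\kappa q/25+\kappa p/3).\tag{A.10}$$

Let $\pi_{qd}=P(\tilde p=q,\hat p=d,\mathcal V)$. Adding the two lines of (A.7) and applying (A.9) to $d$ gives $\pi_{qd}\le\exp\{-b_d/8+C_1(p+q)\}$ for a constant $C_1$.

Put $K'=16(C_1+3\kappa)$. Call the pair $(q,d)$ *bad* if

$$b_d\ge K'(p+q),\qquad\text{or}\quad q>200p,\qquad\text{or}\quad b_q\ge32\kappa p.$$

In the first case, $\pi_{qd}\le\exp\{-b_d/16-3\kappa(p+q)\}$. For any other bad pair, $b_d<K'(p+q)$, and (A.10) gives $\pi_{qd}\le\exp\{-3\kappa p-\kappa(p+q)/50\}$. Every bad pair thus satisfies

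$$\pi_{qd}\le\exp\{-3\kappa p-c_0(q+b_d)\}.$$

By (A.8) and Lemma 2(b), its contribution to $E\{(1+\ell)1_{\mathcal V}\}$ is at most $C(b_d+d^2)\pi_{qd}^{1/2}$. Each $q$ allows at most three values of $d$.

Let $B$ be the event that $\mathcal V$ fails or $(\tilde p,\hat p)$ is bad, and put $K=201K'$. Summing over the bad pairs, we obtain

$$\begin{gathered}E\{(1+\ell)1_B\}\le e^{-\lambda p},\\ \hat p\le\tilde p\le200p\quad\text{and}\quad\max(b_{\tilde p},b_{\hat p})<Kp\quad\text{on }B^c.\end{gathered}\tag{A.11}$$

*Step 3: Means that satisfy (4).* On $B^c$, both $\tilde p$ and $\hat p$ are now multiples of $p$. Put $X_j=\mathrm{RSS}(p)-\mathrm{RSS}(jp)\sim\chi^2_{(j-1)p}$. On $B^c$, the event $\hat p\ne p$ requires one of

$$X_2>v\,t(p),\qquad X_3>v(3\lambda+\tfrac12)p,\qquad X_j\ge\kappa v(j-1)p\ \text{ for some }4\le j\le200.$$

By (A.1) and (A.3), the probabilities of these three events, intersected with $\mathcal V$, are at most

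$$e^{-\Psi_\lambda(p)+C\sqrt p},\qquad e^{-2I(3\lambda/2+1/4)p+o(p)},\qquad e^{-3I(\lambda+3/4)p+o(p)}.$$

Both $2I(3\lambda/2+1/4)$ and $3I(\lambda+3/4)$ exceed $I(2\lambda)$. At $\lambda=1$ this holds because $2I(7/4)>0.19>I(2)$. For $\lambda\ge1$, both differences have derivative at least

$$3I'(\lambda+3/4)-2I'(2\lambda)=\frac{\lambda^2-5\lambda/4+3/4}{2\lambda(\lambda+3/4)}>0.$$

Also $I(2\lambda)<\lambda$, so $P(B)$ is negligible by (A.11). It follows that

$$P(\hat p\ne p)\le\bar\pi=\exp\{-\Psi_\lambda(p)+C\sqrt p\}.$$

To bound the risk, use Lemma 2(a) on $\{\hat p=p\}$, and Hölder's inequality with $\nu=\lfloor p/10\rfloor$ on its complement:

$$E\ell\le p+e^{-\lambda p}+C\sum_{j=2}^{200}E\big(Z_{jp}1_{\{\hat p\ne p\}}\big)\le p+e^{-\lambda p}+Cp^2\bar\pi^{\,1-1/\nu}.$$

Since $\bar\pi^{-1/\nu}\le C$, the bound in (3) holds for these means.

A fixed $\mu\in\mathcal M_p$ satisfies (4) for all large $n$. Indeed, if $p\nmid q$, then $\mu_t-\mu_{t+q}$ is a nonzero periodic sequence, and so

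$$b_q\ge\tfrac14\sum_{t\le n-q}(\mu_t-\mu_{t+q})^2\to\infty.\tag{A.12}$$

This proves the assertion about $\alpha(p)$.

*Step 4: Means that violate (4).* Now $b_{q_0}<Kp$ for some $q_0\in\mathcal J_p$. Let $G$ be the part of $B^c$ on which the following hold:

- $\big|\|P_q\varepsilon\|^2-q\big|\le p^{2/3}$ for all $q\le200p$;
- $|e_q|\le p^{2/3}$ for all $q\le200p$ with $b_q<Kp$;
- the event $F_d$ of Lemma 2(c), with $\Lambda=20K$, occurs for all $p^{1/12}\le d\le200p$.

A union bound gives $P(G^c)\le p^{-10}$. On $B^c$ we have $\ell\le Kp+C\sum_{d\le200p}Z_d$, and this bound has $L^2$ norm $O(p^3)$. With (A.11), it follows that $E(\ell1_{G^c})\le1$.

Work on $G$, and write $(\tilde p,\hat p)=(q,d)$. By (A.7), $\mathrm{RSS}(d)\le\mathrm{RSS}(p)+Cp$, and so $1/2\le v_d\le3/2$ whether or not $\sigma$ is known. Substituting (A.6) into (A.7) gives

$$b_q\le(\lambda-\tfrac14)(p-q)+Cp^{2/3},\qquad b_d+d\le b_q+\lambda q+Cp^{2/3}.$$

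In particular $q<1.1p$, and

$$\max\{b_d+d,\ \|P_dY-\mu\|^2\}\le\lambda p-(p-q)/4+Cp^{2/3}.\tag{A.13}$$

Let $Z_*=C\sum_{r<p^{1/12}}Z_r$, with $C$ as in (A.8). By Lemma 2(b), $EZ_*=O(p^{1/4})$. We claim that, for a constant $c_1>0$,

$$\ell\le\lambda p-c_1p+Z_*\quad\text{on }G,\ \text{unless }(q,d)=(p,p/2).\tag{A.14}$$

If $q\le0.9p$, this follows from (A.13), using Lemma 2(c) for $d\ge p^{1/12}$ and (A.8) for smaller $d$.

Otherwise $0.9p<q\le p+Cp^{2/3}$ and $d>0.3p$, and the right side of (A.13) is at most $\lambda p+Cp^{2/3}$. Suppose first that $d\nmid p$. Then $p\in\mathcal J_d$, and Lemma 1 gives $\|\Pi_{dp}\mu\|^2\le6b_d\le20Kd$. The second assertion of Lemma 2(c) proves (A.14).

Suppose finally that $d\mid p$. Since $d\mid q$ and $|p-q|<d$, we have $q=p$. If $d=p$, then Lemma 1 gives $\|\Pi_{pq_0}\mu\|^2\le6Kp$, and Lemma 2(c) again applies. If $d=p/3$, the threshold in rule 1 gives $b_d+d\le\lambda p-p/6+Cp^{2/3}$, and the first assertion of Lemma 2(c) suffices. This proves (A.14).

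For odd $p$ we conclude that $E\ell\le\lambda p$.

*Step 5: Halving the true period.* Let $p=2k$, and define

$$H=G\cap\{\tilde p=p,\ \hat p=k\},\qquad s=P(H^c),\qquad u=b_k+k-\lambda p.$$

If $H$ is empty, (A.14) completes the proof. Otherwise $u\le Cp^{2/3}$ by (A.13). On $H$, Lemma 2(c) gives

$$\ell-\lambda p\le u+(\|P_k\varepsilon\|^2-k)+2p^{1/4}.$$

The term in parentheses has mean 0, so

$$E\{(\|P_k\varepsilon\|^2-k)1_H\}=E\{(k-\|P_k\varepsilon\|^2)1_{H^c}\}\le p^{2/3}s+1.$$

Combining these facts with (A.14) on $G\setminus H$ and with the bounds on $G^c$, we obtain

$$E\ell-\lambda p\le Cp^{1/4}-\tfrac12c_1ps+u(1-s).\tag{A.15}$$

If $u\le-\sqrt k/2$, the right side is negative for every $s\in[0,1]$.

Let $u>-\sqrt k/2$, and put $\beta=\sqrt{(8\lambda-2)k}$. The variable $X=\mathrm{RSS}(k)-\mathrm{RSS}(p)$ is $\chi_k^2(b_k)$, with mean $2\lambda k+u$ and variance $\beta^2+4u$. On $H$,

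$$X\le(1+p^{-2/3})\,t(k)\le2\lambda k+\beta\sqrt{\log k}-\tfrac34\sqrt k.$$

Now $X$ is distributed as a sum of $k$ independent $\chi_1^2(b_k/k)$ variables, and $b_k/k$ is bounded. The Berry–Esseen theorem gives

$$s\ge1-\Phi(y)-Ck^{-1/2},\qquad y=\frac{\beta\sqrt{\log k}-\frac34\sqrt k-u}{\sqrt{\beta^2+4u}},$$

where $\Phi$ is the standard normal distribution function.

If $u\ge\beta\sqrt{\log k}$, then $s\ge1/3$. The right side of (A.15) is then negative because $u\le Cp^{2/3}$.

If $u<\beta\sqrt{\log k}$, we use $y\le\sqrt{\log k}-c_2$, which holds for a constant $c_2>0$. It gives

$$s\ge\frac{c_0\exp(c_2\sqrt{\log k})}{\sqrt{k\log k}}-\frac C{\sqrt k}\ge\frac{\log k}{\sqrt k}.$$

Then $c_1ps/2\ge c_1\sqrt k\log k$, while the other terms of (A.15) are $O(\sqrt{k\log k})$. In every case $E\ell\le\lambda p$. ■

### Proof of Theorem 3

For CV, put $c=2$. In a stack of size $k$, a deleted residual is $(1-1/k)^{-1}$ times the ordinary residual. All stacks have $|k-n/q|<1$, and hence

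$$n\,\mathrm{CV}(q)=\mathrm{RSS}(q)\exp\{2q/n+O(M_n^2/n^2)\},$$

uniformly in the data and in $q\le M_n$. For either criterion, $\hat p=q$ therefore implies

$$\mathrm{RSS}(q)-\mathrm{RSS}(r)\le n^{-1}\mathrm{RSS}(r)\{c(r-q)+o(1)\}\quad\text{for all }r\le M_n,\tag{A.16}$$

where the $o(1)$ term is deterministic and uniform.

Fix $p$, and let $\mathcal V'=\{|\mathrm{RSS}(p)/n-1|\le n^{-1/3}\}$. For $\mu\in V_p$, its complement has probability $O\{\exp(-c_0n^{1/3})\}$. By (A.16) with $r=p$, the loss is always at most $C\|\varepsilon\|^2$. So the complement of $\mathcal V'$ contributes $o(1)$ to the risk. The derivation of (A.10) gives, for large $n$ and uniformly in $\mu\in V_p$,

$$P(\hat p=q,\ \mathcal V')\le\exp(-b_q/8-cq/25+cp/3).\tag{A.17}$$

*Step 1: Error probabilities.* Fix $\mu\in\mathcal M_p$. By (A.17), the probabilities $P(\hat p=q,\mathcal V')$ have a summable bound that is free of $n$. By (A.12), those with $p\nmid q$ tend to 0. Apply (A.16) with $(q,r)=(jp,p)$ for an upper bound, and with $(q,r)=(p,2p)$ for a lower bound. This gives

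$$P(\chi_p^2>cp)\le\alpha(p)\le\sum_{j\ge1}P(\chi_{jp}^2\ge cjp).$$

By (A.1), the terms with $j\ge2$ are negligible as $p\to\infty$, and $\log\alpha(p)=-I(c)p+O(\log p)$. For $c=2$, the tail probability is asymptotic to four times the $\chi^2_p$ density at $2p$. By Stirling's formula, this is asymptotic to $(2/e)^{p/2}/\sqrt{\pi p}$.

*Step 2: The risk of CV.* Let $\mu\in V_p$ depend arbitrarily on $n$. On $\{\hat p=q\}$ the loss is $b_q+\|P_q\varepsilon\|^2$. By (A.17) and the Cauchy–Schwarz inequality, the values of $q$ with $q>200p$ or $b_q>64p$ contribute $O(1)$ to the risk.

Take any other $q$, and let $r=\gcd(p,q)$. For $x\in V_p$, the mean over a stack modulo $q$ differs from the mean over the enclosing stack modulo $r$ by $O(\max_t|x_t|/n)$, with a constant depending on $p$. Thus $\|P_qx-P_rx\|=o(\|x\|)$ as $n\to\infty$, uniformly on $V_p$.

Taking $x=\mu-P_r\mu$ gives $b_r-b_q=o(b_r)$, and hence $b_r-b_q=o(1)$. So $\mathrm{RSS}(r)-\mathrm{RSS}(q)$ is $\chi^2_{q-r}(o(1))$, and $\mathrm{RSS}(r)/n\to1$ in probability. If $q\nmid p$, then $q-r\ge q/2$, and (A.16) yields

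$$P(\hat p=q)\le e^{-qI(2)/2}+o(1).$$

The nondivisors of $p$ that exceed $\log^2p$ therefore contribute $O(1)$ to the limiting risk.

Let $\mathcal Q$ be the set of remaining values of $q$. Its size is at most $N_p$, the number of divisors of $p$ plus $\log^2p$. The classical divisor bound gives $\log N_p=o(\log p)$. On $\mathcal V'\cap\{\hat p\in\mathcal Q\}$, (A.6) and (A.16) with $r=p$ bound the loss by

$$p+|e_p|+\max_{q\in\mathcal Q}\Big(|e_q|+\big|\|P_q\varepsilon\|^2-q\big|\Big)+o(1).$$

By (A.2), the normal tail bound, and a union bound, this has mean at most $p+C\sqrt{p\log N_p}$. Hence $\rho(p)\le p+o(\sqrt{p\log p})$.

*Step 3: The risk of a fixed penalty.* Fix $0<\gamma<c-1$. Let $\mu_t$ be proportional to $\cos(2\pi t/p)$, scaled so that $\|\mu\|^2=\gamma p$. For each fixed $q$ with $p\nmid q$, summing a geometric series shows that $b_q\to\gamma p$ as $n\to\infty$.

By (A.16) with $r=1$, the choice $\hat p=jp$ requires

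$$\mathrm{RSS}(1)-\mathrm{RSS}(jp)\ge c(jp-1)-o_P(1).$$

For $j\le200$, the left side has mean at most $jp+\gamma p$ and variance $O(p)$. By Chebyshev's inequality, the limiting probability of this event is $O(1/p)$, with a constant depending on $c$ and $\gamma$. By (A.17), the same bound holds for the event $\hat p>200p$. Since the loss is at least $b_{\hat p}$, we have $\rho(p)\ge\gamma p\{1-O(1/p)\}$. Let $p\to\infty$ and then $\gamma\uparrow c-1$. ■

## REFERENCES

Akaike, H. (1973), "Information Theory and an Extension of the Maximum Likelihood Principle," in *Second International Symposium on Information Theory*, Budapest: Akadémiai Kiadó, pp. 267–281.

Bellec, P. C. (2018), "Optimal Bounds for Aggregation of Affine Estimators," *The Annals of Statistics*, 46, 30–59.

Bellec, P. C., and Yang, D. (2020), "The Cost-Free Nature of Optimally Tuning Tikhonov Regularizers and Other Ordered Smoothers," in *Proceedings of the 37th International Conference on Machine Learning*; arXiv:1905.12517.

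Bickel, P. J. (1983), "Minimax Estimation of the Mean of a Normal Distribution Subject to Doing Well at a Point," in *Recent Advances in Statistics*, New York: Academic Press, pp. 511–528.

Bickel, P. J. (1984), "Parametric Robustness: Small Biases Can Be Worthwhile," *The Annals of Statistics*, 12, 864–879.

Birgé, L. (2001), "An Alternative Point of View on Lepski's Method," in *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series 36, pp. 113–133.

Brown, L. D., and Low, M. G. (1996), "A Constrained Risk Inequality With Applications to Nonparametric Functional Estimation," *The Annals of Statistics*, 24, 2524–2535.

George, E. I. (1986), "Minimax Multiple Shrinkage Estimation," *The Annals of Statistics*, 14, 188–205.

Hodges, J. L., and Lehmann, E. L. (1952), "The Use of Previous Experience in Reaching Statistical Decisions," *The Annals of Mathematical Statistics*, 23, 396–407.

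Kneip, A. (1994), "Ordered Linear Smoothers," *The Annals of Statistics*, 22, 835–866.

Leung, G., and Barron, A. R. (2006), "Information Theory and Mixing Least-Squares Regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

Lohia, T., Graham, M., Protopapas, P., and Mahabal, A. (2026), "Can We Regress Periods From Differential Representations?" arXiv:2612.04399.

Sclove, S. L., Morris, C., and Radhakrishnan, R. (1972), "Non-Optimality of Preliminary-Test Estimators for the Mean of a Multivariate Normal Distribution," *The Annals of Mathematical Statistics*, 43, 1481–1490.

Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Sun, Y., Hart, J. D., and Genton, M. G. (2012), "Nonparametric Inference for Periodic Sequences," *Technometrics*, 54, 83–96.

van der Pas, S., and Grünwald, P. (2018), "Almost the Best of Three Worlds: Risk, Consistency and Optional Stopping for the Switch Criterion in Nested Model Selection," *Statistica Sinica*, 28, 229–253.

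Vogt, M., and Linton, O. (2014), "Nonparametric Estimation of a Periodic Sequence in the Presence of a Smooth Trend," *Biometrika*, 101, 121–140.

Yanagihara, H., Wakaki, H., and Fujikoshi, Y. (2015), "A Consistency Property of the AIC for Multivariate Linear Models When the Dimension and the Sample Size Are Large," *Electronic Journal of Statistics*, 9, 869–897.

Yang, Y. (2005), "Can the Strengths of AIC and BIC Be Shared? A Conflict Between Model Identification and Regression Estimation," *Biometrika*, 92, 937–950.
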